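# Average Cost Policy Improvement in Multiclass Queueing Networks Without Mixing Constants

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Policy optimization methods such as TRPO [13] and PPO [14] are widely used in reinforcement learning, and PPO finds scheduling policies for multiclass queueing networks that compete with the best heuristics [4, 7]. The theory of these methods goes back to [9]. It bounds the change in cost between a current policy $\pi$ and a candidate $\pi'$ by a surrogate, which can be estimated by simulating $\pi$, plus a penalty for the size of the update.

Gluzman [7, Theorem 1], building on [1], gave such a bound for the long-run average cost $\eta$, with a discount factor $\beta$ and an arbitrary critic $f$:

$$\eta_{\pi'}-\eta_\pi\le L_{\pi,f}(\pi')+2\Big(\frac{\beta}{1-\beta}\epsilon_f^{\pi'}+\|g\|_2\,a_{\pi'}\Big)\mathbb E_{x\sim\mu_\pi}D_{TV}(\pi'\|\pi)[x].\tag{1.1}$$

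Here $g$ is the cost vector and $\epsilon_f^{\pi'}$ is the largest expected temporal difference. The constant $a_{\pi'}$ depends on the spectrum, eigenvectors and deviation matrix of the *new* chain. The state space must be finite, so (1.1) does not cover the networks that motivated it.

Later work improved the constant for finite models. Zhang and Ross [16] and Ma et al. [11] use Kemeny's constant. Dai and Gluzman [3] use an ergodicity coefficient, which is the smallest condition number of the new chain. Each of these constants measures how well the candidate mixes.

For countable state spaces the closest result is [4, Theorem 1]. It uses the undiscounted advantage and assumes a geometric drift condition for $\pi$, with Lyapunov function $\mathcal V$. It also requires $\|(P_{\pi'}-P_\pi)Z_\pi\|_{\mathcal V}<1$, where $Z_\pi$ is the fundamental matrix. This restricts the update in every state, however rarely it is visited.

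Another approach modifies the learned policy. In [10, 15] a known stabilizing policy takes over outside a finite set, and [15] adapts the bound of [16] to policies of that form. In [2] a value function supervises the switch to a fallback policy.

In this paper we prove an improvement bound that assumes nothing about the candidate, not even stability. The bound holds for a *safeguarded* candidate. When a clipped value function reaches its ceiling, the safeguard moves the present jobs to a low-priority pool and restarts $\pi'$. The pool uses only capacity that $\pi'$ leaves idle. The formulation differs from [7] in two ways:

- The bound concerns the safeguarded policy. Some modification is unavoidable (Proposition 1). Ours never costs more than $\pi'$, so the earlier upper bounds on $\eta_{\pi'}$ hold for it too.
- The safeguard needs one policy evaluation of $\pi'$, and servers may idle, as in [4]. The bound itself contains only expectations under $\pi$.

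The main conclusions are as follows.

1. For every open network with loads below one, every stable $\pi$, every $\pi'$ and every $\beta\in(0,1]$, the safeguarded policy $\hat\pi$ satisfies
$$\eta_{\hat\pi}-\eta_\pi\le L_{\pi,f}(\pi')+3\sqrt{\sigma K}+20K.$$
Here $\sigma$ is a mean absolute deviation of temporal differences, and $K$ is an average squared Hellinger distance with an explicit weight. There is no mixing constant, no drift assumption and no factor $1/(1-\beta)$.
2. The same bound holds for finite communicating MDPs, with the diameter in place of the network constants.
3. The penalty is attained up to an absolute constant, whatever safeguard is used, both by a queue in heavy traffic and by a family of two-state MDPs.

Several ingredients are borrowed. Clipping is a state-dependent form of the span truncation of Fruit et al. [6], and the use of the diameter comes from [8]. Integrating a nonlinear function of a subsolution against an invariant measure is in the spirit of Donsker and Varadhan [5]. Workload Lyapunov functions [12] and couplings with virtual jobs are standard. The new steps are Theorem 2, which bounds the cost of a restart under an arbitrary policy, and its combination with Lemma 3.

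## 2 Control of multiclass queueing networks

### 2.1 General formulation

There are $J$ job classes with infinite buffers, so the state space is $X=\mathbb Z_+^J$. We write $|x|=\sum_jx_j$. Class $j$ has external arrival rate $\lambda_j\ge0$ and is served by server $s(j)$ at rate $\mu_j>0$. After service a job joins class $k$ with probability $u_{jk}$, where $k=0$ means that it leaves. We let $e_j$ be the unit vectors and put $e_0=0$. The network is open, that is, $(u_{jk})_{j,k\ge1}$ has spectral radius below one.

We uniformize so that $\sum_j(\lambda_j+\mu_j)=1$. An action $a$ is a set of classes containing at most one class per server. In each step exactly one event occurs:

- With probability $\lambda_j$, an arrival moves $x$ to $x+e_j$.
- With probability $\mu_ju_{jk}$, a *tick* $j\to k$ occurs. It moves $x$ to $x-e_j+e_k$ if $j\in a$ and $x_j>0$, and otherwise has no effect.

The one-step cost is $g(x)=\sum_jc_jx_j$ with $1\le c_j\le\bar c$. The objective of [7] is the case $\bar c=1$.

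A *policy* is a stationary randomized Markov rule $\pi(a|x)$, with transition matrix $P_\pi$. A *control* may also use memory. For a distribution $\nu$ and a function $\xi$ we write $\nu\xi=\sum_x\nu(x)\xi(x)$.

**Definition 1.** The average cost of a control is $\limsup_{n}\frac1n\mathbb E\sum_{t<n}g(x_t)$. A policy $\pi$ is *stable* if it has a stationary distribution $\mu_\pi$ with $\mu_\pi g<\infty$. We fix one such distribution and put $\eta_\pi=\mu_\pi g$. For $\beta<1$ we write $V_\pi^\beta=\sum_{t\ge0}\beta^tP_\pi^tg$.

### 2.2 Network constants

For a class $j$ job, let $n_j$ be its expected number of remaining services and $w_{lj}$ its expected remaining work at server $l$. With $n_0=w_{l0}=0$,

$$n_j=1+\sum_ku_{jk}n_k,\qquad w_{lj}=\frac{1\{s(j)=l\}}{\mu_j}+\sum_ku_{jk}w_{lk}.\tag{2.1}$$

We assume that each load $\rho_l=\sum_j\lambda_jw_{lj}$ is below one, and put $\rho=\max_l\rho_l$. Apart from $\bar c$, the network enters our weights only through

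$$\bar n=\max_jn_j,\qquad \tau=\max_{l,j}\frac{w_{lj}}{1-\rho_l}.\tag{2.2}$$

Both are at least one, and either may be replaced by an upper bound.

## 3 Safeguarded updates for queueing network control

### 3.1 Improvement guarantee for the average cost objective

Fix a stable current policy $\pi$ and put

$$M=\bar n(3\eta_\pi+\bar n),\qquad B(x)=\bar c\,\tau\,(5M+\bar n|x|)^2,\qquad B_0=B(0).\tag{3.1}$$

We will show that $B(x)$ pays for a restart in state $x$.

**Definition 2.** A *clipped value* of a policy $\pi'$ is a number $m$ together with a function $U$ such that

$$U=\min\{B,\ g-m+P_{\pi'}U\},\qquad \min_xU(x)=0.\tag{3.2}$$

We let $y^*$ be a state with $U(y^*)=0$.

Every policy, stable or not, has a clipped value (Lemma 1). Equation (3.2) involves only the chain $P_{\pi'}$, with no optimization over scheduling actions.

**Definition 3.** Let $(m,U)$ be a clipped value of $\pi'$. If $m\le\eta_\pi$, the *safeguarded update* $\hat\pi$ is Algorithm 1 below, started from any state, or its stationary version from Theorem 2. If $m>\eta_\pi$, then $\hat\pi=\pi$.

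All proofs are given in Section 6.

**Theorem 1.** *Let $\pi$ be stable, let $\pi'$ be any policy, and let $\beta\in(0,1]$. For any $f:X\to\mathbb R$ with $\mu_\pi|f|+\mu_\pi P_{\pi'}|f|<\infty$, define*

- *the temporal difference $\delta_f(x,a,x')=g(x)+\beta f(x')-f(x)$, and its conditional means $\delta_f^{\pi}(x)$ and $\delta_f^{\pi'}(x)$ under the two policies;*
- *the surrogate*
$$L_{\pi,f}(\pi')=\mu_\pi\big(\delta_f^{\pi'}-\delta_f^{\pi}\big);\tag{3.3}$$
- *the deviation*
$$\sigma_{\pi,f}(\pi')=\mu_\pi\big|\varphi-\mu_\pi\varphi\big|,\qquad\text{where }\varphi=\delta_f^{\pi'}+(1-\beta)f;\tag{3.4}$$
- *the weight*
$$\Omega_f(x)=\Lambda(x)\Big(1+\log\frac{\Lambda(x)}{B_0}\Big)^2,\qquad \Lambda(x)=B_0+\max_{x'}\big(B(x')+|f(x')|\big),\tag{3.5}$$
*where $x'$ ranges over $x$ and the states reachable from $x$ in one step under some action;*
- *the divergence*
$$K_{\pi,f}(\pi')=\mu_\pi(\Omega_fD_H),\qquad D_H(x)=\sum_{x'\ne x}\Big(\sqrt{P_{\pi'}(x,x')}-\sqrt{P_\pi(x,x')}\Big)^2;\tag{3.6}$$
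- *the penalty, taken to be infinite if $K_{\pi,f}(\pi')=\infty$,*
$$C_{\pi,f}(\pi')=3\sqrt{\sigma_{\pi,f}(\pi')K_{\pi,f}(\pi')}+20K_{\pi,f}(\pi').\tag{3.7}$$

*(a) The safeguarded update satisfies*

$$\eta_{\hat\pi}-\eta_\pi\le\min\big\{0,\ L_{\pi,f}(\pi')+C_{\pi,f}(\pi')\big\}.\tag{3.8}$$

*(b) If $\pi'$ is stable, then also $\eta_{\hat\pi}\le\eta_{\pi'}$.*

*(c) If $\pi'$ is stable and the Poisson equation $g+P_{\pi'}h-h=\eta_{\pi'}$ has a solution with $0\le h\le B$, then no safeguard is needed:*

$$\big|\eta_{\pi'}-\eta_\pi-L_{\pi,f}(\pi')\big|\le C_{\pi,f}(\pi').$$

The surrogate (3.3) is that of [7], written without likelihood ratios. The update $\hat\pi$ does not depend on $f$ or $\beta$. Adding a constant to $f$ changes neither $L$ nor $\sigma$, so the critic may be centered before the weight is computed. By data processing,

$$D_H(x)\le\sum_a\big(\sqrt{\pi'(a|x)}-\sqrt{\pi(a|x)}\big)^2\le\min\big\{2D_{TV}(\pi'\|\pi)[x],\ D_{KL}(\pi'\|\pi)[x]\big\}.\tag{3.9}$$

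To see the size of the penalty, take $f=V_\pi^\beta-\mu_\pi V_\pi^\beta$ and suppose $\mu_\pi\Omega_f<\infty$. If the ratios $\pi'/\pi$ lie in $[1-\theta,1+\theta]$, the surrogate is of first order in $\theta$, while

$$C_{\pi,f}(\pi')=O\Big(\theta^{3/2}+\theta\sqrt{(1-\beta)\,\mu_\pi|f|}\Big).$$

The implied constant depends only on $\mu_\pi\Omega_f$. The second term is the price of discounting.

Both $L$ and $C$ vanish at $\pi'=\pi$. Repeatedly choosing a candidate with $L+C\le0$ and passing to its stationary safeguarded version gives stable policies with $\eta_{\pi_0}\ge\eta_{\pi_1}\ge\cdots$. Each step gains at least $|L+C|$.

### 3.2 Safeguard algorithm

The manager keeps a *foreground* state $y$ and a *background* state $z$ with $x\le y+z$. Policy $\pi'$ sees only the foreground.

**Algorithm 1: safeguarded execution of $\pi'$.** Start with $(y,z)=(x,0)$. At each step:

1. If $U(y)=B(y)$, restart by setting $(y,z):=(y^*,(x-y^*)^+)$.
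2. Sample $a\sim\pi'(\cdot|y)$ and delete from $a$ the classes with $y_j=0$. Call the remaining classes foreground classes.
3. For each server with no class left in $a$, add one of its classes with $z_j>0$, if there is one. Call these background classes.
4. Apply $a$ to the network. Add an arrival to $y$. At a tick $j\to k$ with $j\in a$, add $e_k-e_j$ to $y$ if $j$ is a foreground class, and to $z$ otherwise.

The jobs in $y+z-x$ are virtual. When the observed transition does not reveal the event, the manager samples the event from its conditional law, which uses the network parameters. If $y^*=0$, there are no virtual jobs.

**Theorem 2.** *Let $m\le\eta_\pi$, $0\le U\le B$ and $U(y^*)=0$. Suppose that*

$$g(y)+P_{\pi'}U(y)-U(y)\le m\quad\text{whenever }U(y)<B(y).\tag{3.10}$$

*Then Algorithm 1 has average cost at most $m$ from every initial state. It also has a stationary Markov version, defined by (6.8), which is stable with average cost at most $m$.*

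Only an inequality is required, so the evaluation may be inexact. Suppose the hypotheses of Theorem 2 hold and $g+P_{\pi'}U-U\ge m-\varepsilon$ everywhere. Then the proof of Theorem 1 gives $\eta_{\hat\pi}-\eta_\pi\le L+C+\varepsilon$.

### 3.3 Choosing the candidate

The bound certifies a definite gain. Let $P_a$ be the transition matrix of action $a$, and let $A(x,a)=\beta(P_af-P_\pi f)(x)$. For $f=V_\pi^\beta$ this is the discounted advantage. Put

$$G=\mathbb E_{x\sim\mu_\pi,\,a\sim\pi}|A(x,a)|,\qquad\bar\Omega=\mu_\pi\Omega_f,\qquad\chi=\sigma_{\pi,f}(\pi).$$

**Corollary 1.** *Suppose $\bar\Omega<\infty$. Let $\theta=G/(58\bar\Omega)$ and*

$$\pi'(a|x)=\pi(a|x)\big(1-\theta\zeta(x,a)\big),\qquad\zeta(x,a)=1\{A(x,a)>0\}-\sum_{a':A(x,a')>0}\pi(a'|x).$$

*(a) The safeguarded update satisfies*

$$\eta_{\hat\pi}\le\eta_\pi-\frac14\Big(\frac{G^2}{116\,\bar\Omega}-\chi\Big)^+.$$

*(b) Let $\beta=1$ and let $f$ be a clipped value function of $\pi$ itself. Then one of the safeguarded updates of $\pi$ and $\pi'$ has average cost at most $\eta_\pi-G^2/(696\,\bar\Omega)$.*

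For the discounted value function, $\chi=(1-\beta)\mu_\pi|V_\pi^\beta-\mu_\pi V_\pi^\beta|$. For $\beta=1$ and a solution of the Poisson equation of $\pi$, $\chi=0$.

In part (b) we have $0\le f\le B$. The weight is then bounded in terms of $\bar c,\bar n,\tau,\eta_\pi$ and $|x|$ alone, so no mixing constant is hidden in the size of the critic. In that case $\bar\Omega$ is finite as soon as $\mu_\pi$ has a moment of some order above two.

### 3.4 Finite MDPs

Consider a finite communicating MDP with at least two states and a nonconstant cost $g(x,a)$. Put $\operatorname{sp}(g)=\max g-\min g$. Let $t(x,y)$ be the least expected time to reach $y$ from $x$, and let $D=\max_{x,y}t(x,y)$ be the diameter.

Take $B\equiv B_0=D\operatorname{sp}(g)$. Use $g(x,a)$ in $\delta_f$, and the mean one-step cost of $\pi'$ in (3.2). Replace Algorithm 1 by the following policy: use $\pi'$ if $x=y^*$ or $U(x)<\operatorname{sp}(g)\,t(x,y^*)$, and otherwise use a time-optimal action for reaching $y^*$.

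**Theorem 3.** *With these definitions, all three parts of Theorem 1 hold for every pair of policies in a finite communicating MDP.*

Neither chain has to be irreducible, aperiodic or diagonalizable. The new penalty need not be smaller than those of [3, 7, 16] in every instance. By part (b), however, $\hat\pi$ obeys the smallest of the bounds.

## 4 Examples and lower bounds

### 4.1 Re-entrant line

One server processes two classes. Jobs arrive to class 1, move to class 2 and then leave. Let $\mu_1=\mu_2=6\lambda_1$, so that the load is $1/3$, and let $g(x)=x_1+2x_2$.

**Proposition 1.** *For every $\beta\in(0,1)$ and $\varepsilon>0$ there are policies $\pi$ and $\pi'$ with $\eta_\pi\le24$ such that, for $f=V_\pi^\beta$:*

- *$\pi'$ has nonpositive mean advantage in every state;*
- *$C_{\pi,f}(\pi')\le\varepsilon$ and $\mathbb E_{x\sim\mu_\pi}D_{TV}(\pi'\|\pi)[x]\le\varepsilon$;*
- *$\pi'$ has infinite average cost when started from $\mu_\pi$.*

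Thus an update that is arbitrarily small on average, and that follows exact discounted advantages, can destabilize a lightly loaded network. The safeguard cannot be dropped from Theorem 1(a).

### 4.2 Single queue in heavy traffic

**Proposition 2.** *Consider an M/M/1 queue with $g(x)=x$ and $1/2\le\rho<1$. There are policies $\pi,\pi'$ such that, for $\beta=1$ and a solution $f$ of the Poisson equation of $\pi$,*

$$\mu_\pi\Omega_f\asymp\tau^3,\qquad\sigma_{\pi,f}(\pi')=O(\tau),\qquad K_{\pi,f}(\pi')=O(\tau),$$

*with absolute constants, while every control has average cost at least $\eta_\pi+L_{\pi,f}(\pi')+\tau/3$.*

Here the weight has order $(1-\rho)^{-3}$. If it were multiplied by any factor tending to zero as $\rho\to1$, then (3.8) would fail for every possible safeguard.

### 4.3 Two-state MDP

**Proposition 3.** *For all $p\in(0,1/4]$ and $\theta\in(0,1]$ there is a two-state MDP of diameter one, with policies $\pi,\pi'$, such that $f=V_\pi^\beta=0$ for every $\beta<1$ and*

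$$\sigma_{\pi,f}(\pi')=p/2,\qquad K_{\pi,f}(\pi')\asymp p\theta^2.$$

*Every control has average cost at least $\eta_\pi+L_{\pi,f}(\pi')+C_{\pi,f}(\pi')/138$.*

Since $K/\sigma\asymp\theta^2$ can be arbitrarily small, the term $\sqrt{\sigma K}$ in Theorem 3 cannot be replaced by a multiple of $K$.

## 5 Conclusion

We have extended the monotonic improvement guarantee of [7] to networks with infinite buffers, with no assumption on the candidate policy. Mixing constants are replaced by the cost of a restart. In a queueing network that cost is explicit, because displaced jobs can be cleared with idle capacity.

We have not analyzed the number of samples needed to estimate a clipped value or the penalty. We also do not know whether the logarithm in (3.5) is necessary, or whether the safeguard can be made non-idling when all holding costs are equal.

## 6 Appendix

We write $P=P_\pi$, $P'=P_{\pi'}$, $\mu=\mu_\pi$, $\Omega=\Omega_f$ and $K=K_{\pi,f}(\pi')$.

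### 6.1 Bound on the clipped value

**Lemma 1.** *Every policy $\pi'$ has a clipped value. Any clipped value satisfies $0\le U\le B$ and*

$$m\le g+P'U-U,\quad\text{with equality wherever }U<B.\tag{6.1}$$

*Proof.* The set $\mathcal C=\prod_x[0,B(x)]$ is convex and compact in the product topology. For $U\in\mathcal C$ let $m(U)=\min_x(g+P'U)(x)$. Since $(g+P'U)(0)\le P'B(0)$, the minimum can be taken over the fixed finite set $\{x:g(x)\le P'B(0)\}$.

The rows of $P'$ have finite support, so $m(\cdot)$ is continuous. Therefore

$$U\mapsto\min\{B,\ g+P'U-m(U)\}$$

is a continuous map of $\mathcal C$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. The fixed point vanishes at a minimizer of $g+P'U$, so it solves (3.2). The remaining claims are immediate from (3.2). ∎

**Lemma 2.** *Let $\pi$ be any stable policy. Suppose $|\xi(x)|\le c(1+|x|)^2+\xi_1(x)$, where $c$ is a constant, $\xi_1\ge0$ and $\mu\xi_1<\infty$. Then*

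$$S_n=\sum_{|x|\le n}\mu(x)(P\xi-\xi)(x)$$

*tends to zero along a subsequence.*

*Proof.* By stationarity,

$$S_n=\sum_{|x|\le n<|x'|}\mu(x)P(x,x')\xi(x')-\sum_{|x'|\le n<|x|}\mu(x)P(x,x')\xi(x').$$

One step changes $|x|$ by at most one. Using stationarity again, $|S_n|\le\sum_{|x'|\in\{n,n+1\}}\mu(x')|\xi(x')|$. The contribution of $\xi_1$ tends to zero.

Let $p_n=\mu(\{|x|\in\{n,n+1\}\})$. Stability gives $\sum_nnp_n<\infty$. Hence $\liminf_nn^2p_n=0$, which handles the quadratic part. ∎

**Lemma 3.** *In the setting of Theorem 1, assume $K<\infty$. Let $\varphi$ be any $\mu$-integrable function and put $\sigma=\mu|\varphi-\mu\varphi|$. If $|v|\le B+|f|$ and a number $m$ satisfies $m\le\varphi+P'v-v$ everywhere, then*

$$m\le\mu\varphi+3\sqrt{\sigma K}+20K.$$

*Proof.* We average the hypothesis against $\mu$, tilted toward large values of $v$. Fix $\kappa>0$ and define

$$q(t)=\operatorname{sgn}(t)\Big(1-\frac1{1+\log(1+|t|/B_0)}\Big),\qquad\omega(t)=1+\kappa(1+q(t)),\qquad\Xi(t)=\int_0^t\omega(r)\,dr.$$

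Then $|q|\le1$, $1\le\omega\le1+2\kappa$, and

$$q'(t)=\frac1{(B_0+|t|)\big(1+\log(1+|t|/B_0)\big)^2}.$$

Fix $x$. Write $\Delta(x')=v(x')-v(x)$ and $\Gamma=\sum_{x'}P(x,x')\Delta(x')^2$. If $x'$ is reachable in one step, then $|\Delta(x')|\le2\Omega(x)$, and $q'\ge1/\Omega(x)$ between $v(x)$ and $v(x')$. Taylor's formula for $\Xi$ gives, at $x$,

$$\omega(v)\,(Pv-v)\le P[\Xi(v)]-\Xi(v)-\frac{\kappa\Gamma}{2\Omega}.\tag{6.2}$$

Next, $(P'v-Pv)(x)=\sum_{x'\ne x}(P'-P)(x,x')\Delta(x')$. Entrywise,

$$P'-P=(\sqrt{P'}-\sqrt P)^2+2\sqrt P(\sqrt{P'}-\sqrt P).$$

The Cauchy–Schwarz inequality therefore gives $P'v-Pv\le2\Omega D_H+2\sqrt{\Gamma D_H}$. Multiply by $\omega(v)\le1+2\kappa$ and apply the arithmetic–geometric mean inequality:

$$\omega(v)\,(P'v-Pv)\le\frac{\kappa\Gamma}{2\Omega}+\Big(2(1+2\kappa)+\frac{2(1+2\kappa)^2}{\kappa}\Big)\Omega D_H.\tag{6.3}$$

Adding (6.2) and (6.3) cancels $\Gamma$. With the hypothesis we obtain, in every state,

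$$\omega(v)(m-\varphi)\le P[\Xi(v)]-\Xi(v)+(10+12\kappa+2/\kappa)\,\Omega D_H.$$

Sum against $\mu$ over $\{|x|\le n\}$. Since $|\Xi(v)|\le(1+2\kappa)(B+|f|)$, Lemma 2 applies to $\xi=\Xi(v)$. The other terms are integrable. Passing to the limit along the subsequence gives

$$\mu\big[\omega(v)(m-\varphi)\big]\le(10+12\kappa+2/\kappa)K.$$

Now $\mu[\omega(v)]\ge1$, and

$$\mu[\omega(v)(\varphi-\mu\varphi)]=\kappa\,\mu[q(v)(\varphi-\mu\varphi)]\le\kappa\sigma.$$

Hence

$$m-\mu\varphi\le\kappa(\sigma+12K)+10K+2K/\kappa.$$

The infimum over $\kappa>0$ is $2\sqrt{2K(\sigma+12K)}+10K$, which is at most $3\sqrt{\sigma K}+20K$. ∎

### 6.2 Cost of a restart

Assume the hypotheses of Theorem 2. Inequality (3.10) at $y^*$ shows that $m\ge0$. By (3.1), $M\ge3\bar nm$ and $M\ge\bar n^2$. Define

$$T_l(y)=\frac{\sum_jw_{lj}y_j}{1-\rho_l},\qquad N(z)=\sum_jn_jz_j,\qquad R(y)=\sqrt{M^2+U(y)/\tau}.$$

We have $T_l(y)\le\tau|y|\le\tau g(y)$ and $|z|\le N(z)\le\bar n|z|$.

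For a given action, let $I_l=1$ if server $l$ serves no nonempty class of $y$, and $I_l=0$ otherwise. By (2.1), the expected one-step change of $T_l(y)$ is

$$\frac{\rho_l-(1-I_l)}{1-\rho_l}=-1+\frac{I_l}{1-\rho_l}.\tag{6.4}$$

**Lemma 4.** *$T_l(y)\le2\tau R(y)$ for all $l$ and $y$.*

*Proof.* Let $\psi_n(t)=\tau^{-1}\sum_{k=0}^{n-1}(t-\tau m-k)^+$. This function is convex and nondecreasing. We show by induction that $U\ge\psi_n(T_l)$. The case $n=0$ is $U\ge0$. For the inductive step, fix $y$ and put $t=T_l(y)$.

If $t\le\tau m$, then $\psi_{n+1}(t)=0$. If $U(y)=B(y)$, then

$$\psi_{n+1}(t)\le\frac{(t+1)^2}{2\tau}\le\tau(|y|+1)^2\le B(y).$$

In the remaining case, (3.10), Jensen's inequality and (6.4) give

$$U(y)\ge g(y)-m+P'[\psi_n(T_l)](y)\ge\frac{t-\tau m}{\tau}+\psi_n(t-1)=\psi_{n+1}(t).$$

Letting $n\to\infty$ yields $U\ge((T_l-\tau m)^+)^2/(2\tau)$. Therefore $T_l\le\tau\big(M+\sqrt{2U/\tau}\big)\le\sqrt3\,\tau R$. ∎

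We measure the future cost of the background jobs by

$$\Phi(y,z)=2\sum_jz_jT_{s(j)}(y)+5\tau N(z)R(y)+\tau N(z)^2,\tag{6.5}$$

and put $F(y,z)=U(y)+\bar c\,\Phi(y,z)\ge0$.

**Lemma 5.** *If $U(y)<B(y)$, then steps 2–4 of Algorithm 1 produce a pair $(y',z')$ with*

$$\mathbb EF(y',z')\le F(y,z)+m-g(y+z).\tag{6.6}$$

*Proof.* The foreground moves according to $P'$. Each event changes at most one of $y$ and $z$, so the expected change of $\Phi$ is the sum of a foreground part and a background part. Let $Z_l=\sum_{j:s(j)=l}z_j$.

Concavity of the square root and (3.10) give

$$P'R-R\le\frac{P'U-U}{2\tau R}\le\frac m{2\tau M}.$$

Thus $5\tau N(z)(P'R-R)\le|z|$. By (6.4), the foreground part is at most

$$-|z|+\mathbb E\sum_l\frac{2Z_lI_l}{1-\rho_l}.\tag{6.7}$$

Condition on the sampled action. Each server $l$ with $I_l=1$ and $Z_l>0$ serves a background class $j$. At a tick of that class, $N(z)$ changes by $-1$ in expectation and by at most $\bar n$ in absolute value. The first term of (6.5) increases by at most $4\tau R(y)$, by Lemma 4. This server therefore contributes at most

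$$\mu_j\big(4\tau R-5\tau R-2\tau N(z)+\tau\bar n^2\big)\le-2\mu_j\tau N(z)\le-\frac{2Z_l}{1-\rho_l}.$$

The first inequality uses $R\ge M\ge\bar n^2$. The second uses $N(z)\ge Z_l$ and $\tau\ge1/(\mu_j(1-\rho_l))$.

These contributions cancel the sum in (6.7), so the expected change of $\Phi$ is at most $-|z|$. Multiply by $\bar c$, use $\bar c|z|\ge g(z)$, and add (3.10). ∎

**Lemma 6.** *If $U(y)=B(y)$ and $0\le\tilde z\le y+z$, then $F(y^*,\tilde z)\le F(y,z)$.*

*Proof.* Since $\Phi$ is nondecreasing in its second argument, we may take $\tilde z=y+z$. We have $R(y^*)=M$, and $T_l(y^*)\le2\tau M$ by Lemma 4. Hence

$$\begin{aligned}\Phi(y^*,y+z)&\le9\tau MN(y+z)+\tau N(y+z)^2\\&=\tau\big(9MN(y)+N(y)^2\big)+\tau N(z)\big(9M+2N(y)\big)+\tau N(z)^2.\end{aligned}$$

The first term is at most $B(y)/\bar c=U(y)/\bar c$. Also $R(y)\ge\sqrt{B(y)/\tau}\ge5M+N(y)$, so the other two terms add up to at most $\Phi(y,z)$. Finally, $U(y^*)=0$. ∎

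### 6.3 Proofs of the theorems

*Proof of Theorem 2.* The relation $x\le y+z$ is preserved by restarts and arrivals. Consider a tick of a served class $j$, so that $(y+z)_j\ge1$. If $x_j>0$, both sides make the same move. If $x_j=0$, only $y+z$ moves, and its $j$th coordinate stays nonnegative. So the relation always holds, and $g(x)\le g(y+z)$.

By Lemma 6, a restart does not increase $F$. After step 1 we have $U(y)<B(y)$, so Lemma 5 applies. Summing (6.6) gives

$$\mathbb E\sum_{t<n}g(x_t)\le nm+U(x_0).$$

This proves the first claim.

For the stationary version, let

$$\hat F(x)=\min\{F(y,z):\ y,z\in X,\ y+z\ge x\}.\tag{6.8}$$

The minimum is attained, because $y_j\le T_{s(j)}(y)\le2\tau R(y)$ and $\Phi\ge\tau|z|^2$ show that $F$ has finite sublevel sets. By Lemma 6, some minimizer has $U(y)<B(y)$. Fix such a minimizer for each $x$, and let $\hat\pi(\cdot|x)$ be the law of the action that steps 2–3 produce from it.

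The successor pair dominates the successor state, so (6.6) gives $P_{\hat\pi}\hat F\le\hat F+m-g$. The average cost is therefore at most $m$ from every state. Since $g$ has finite sublevel sets, the time-averaged laws of $x_t$ are tight. Any limit point is a stationary distribution, and its mean cost is at most $m$ by Fatou's lemma. ∎

*Proof of Theorem 1.* By Lemma 1, Theorem 2 and Definition 3,

$$\eta_{\hat\pi}\le\min\{m,\eta_\pi\}.\tag{6.9}$$

The function in (3.4) is $\varphi=g+\beta(P'f-f)$. Since $\mu Pf=\mu f$, we have $\mu\varphi=\eta_\pi+L_{\pi,f}(\pi')$. In (a) and (c) we may assume $K<\infty$.

(a) Let $v=U-\beta f$. Then $|v|\le B+|f|$, and by (6.1),

$$\varphi+P'v-v=g+P'U-U\ge m.$$

Lemma 3 gives $m\le\eta_\pi+L_{\pi,f}(\pi')+C_{\pi,f}(\pi')$. Combine this with (6.9).

(b) Sum (6.1) against $\mu_{\pi'}$ over $\{|x|\le n\}$. Lemma 2, applied to $\pi'$ and $\xi=U$, gives $m\le\eta_{\pi'}$.

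(c) Let $v=h-\beta f$, so that $\varphi+P'v-v=\eta_{\pi'}$. Apply Lemma 3 to $(\eta_{\pi'},\varphi,v)$ and to $(-\eta_{\pi'},-\varphi,-v)$. ∎

*Proof of Corollary 1.* Finiteness of $\bar\Omega$ implies the integrability required in Theorem 1. Since $|A|\le2\Omega$, we have $\theta<1$. Under $\pi(\cdot|x)$ the variable $\zeta$ has mean zero, $|\zeta|\le1$ and $\mathbb E\zeta^2\le1/4$. In particular, $\pi'$ is a policy.

The mean advantage of $\pi'$ at $x$ is $-\frac\theta2\mathbb E_{a\sim\pi}|A(x,a)|$. Together with (3.9), this gives

$$L=-\theta G/2,\qquad\sigma\le\chi+\theta G,\qquad K\le\theta^2\bar\Omega/4.$$

Using $3\sqrt{\sigma K}\le\sigma/4+9K$, we get

$$L+C\le\tfrac14\big(\chi-\theta G+29\theta^2\bar\Omega\big)=\tfrac14(\chi-Y),\qquad Y=\frac{G^2}{116\,\bar\Omega}.$$

This proves (a).

For (b), let $(m_\pi,f)$ be the clipped value of $\pi$. The function $g+Pf-f$ has mean $\eta_\pi$ and is at least $m_\pi$. Hence $\chi\le2(\eta_\pi-m_\pi)$. By (6.9), safeguarding $\pi$ gains at least $\chi/2$. By (a), safeguarding $\pi'$ gains at least $(Y-\chi)/4$. The larger of the two is at least $Y/6$. ∎

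*Proof of Theorem 3.* Lemmas 1 and 3 hold with the same proofs. All sums are finite, so stationarity replaces Lemma 2. The identity $\mu\varphi=\eta_\pi+L_{\pi,f}(\pi')$ also persists. It remains to prove (6.9).

Equation (3.2) at $y^*$ gives $m\ge\min g$. Let $\hat U=\min\{U,\ \operatorname{sp}(g)\,t(\cdot,y^*)\}$.

Where the safeguard uses $\pi'$, we have $\hat U=U<B$. By (6.1), the expected cost plus the expected change of $\hat U$ is at most $m$. Elsewhere $\hat U=\operatorname{sp}(g)\,t(\cdot,y^*)$, and the chosen action lowers $t(\cdot,y^*)$ by one in expectation. The same sum is then at most $\max g-\operatorname{sp}(g)\le m$. Summing over time shows that the average cost is at most $m$. ∎

### 6.4 Proofs for the examples

*Proof of Proposition 1.* Put $\ell=2x_1+x_2$. Choose an integer $r\ge1$, a number $p\in(0,1)$ and a large even integer $Q$. Let $p(\ell)=p$ on the bands $[iQ-1,\,iQ+2r]$, $i\ge1$, and $p(\ell)=1$ elsewhere. Policy $\pi$ works with probability $p(\ell)$ and idles otherwise. When it works, it gives priority to class 2.

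The set $\{x_2\le1\}$ is closed, and on it $\ell$ determines the state. Arrivals raise $\ell$ by two and services lower it by one. The stationary cut equations are

$$6p(\ell)\nu(\ell)=\nu(\ell-1)+\nu(\ell-2),\qquad\ell\ge1,\quad\nu(-1)=0.$$

With $\nu(0)=1$, induction gives $\nu(\ell)\le2^{-\ell}/\prod_{k\le\ell}p(k)$. At most $(4r+4)\ell/Q$ of the factors equal $p$. For large $Q$ it follows that $\mu(\ell)\le(3/4)^\ell$. Since $g\le2\ell$, we get $\eta_\pi\le24$.

Let $k=iQ/2$, and run $\pi$ from $(k-1,1)$ and from $(k,0)$ with the same arrivals. With probability at least $1-2pr$, neither copy completes a service in the first $r$ steps, and their costs then differ by exactly $1$. On every path the difference at time $n$ is at least $1-4n$. Thus

$$V_\pi^\beta(k-1,1)-V_\pi^\beta(k,0)\ge\frac1{1-\beta}-2pr\sum_{n\ge0}4n\beta^n-\sum_{n>r}4n\beta^n.$$

Choose $r$ large and then $p$ small, so that the right side is positive. These choices do not depend on $i$ or $Q$.

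Let $\pi'$ idle in the states $(iQ/2,0)$, $i\ge1$, and agree with $\pi$ elsewhere. Its mean advantage is negative in those states and zero in all others. Under $\pi'$, the level $\ell$ cannot fall below a multiple of $Q$ once it has reached or passed it. Runs of arrivals carry $\ell$ above every level almost surely. So $\ell\to\infty$, and the average cost is infinite by Fatou's lemma.

Uniformly in $Q$, we have $|f|+|\varphi|=O(1+\ell)$ and $\Omega=O((1+\ell)^4)$. The two policies agree when $\ell<Q$. Since $\mu(\ell)\le(3/4)^\ell$, the deviation $\sigma$ stays bounded as $Q\to\infty$, while $K$ and the average total variation tend to zero. ∎

*Proof of Proposition 2.* Here $\lambda_1+\mu_1=1$, $\tau=1/(\mu_1-\lambda_1)$ and $1/3\le\lambda_1<1/2$. Let $\pi'$ always serve, and let $\pi$ serve with probability $1/(2\mu_1)$. Then $\mu$ is geometric with mean $\eta_\pi=2\lambda_1\tau$, and $f(x)=\tau x(x+1)$ solves the Poisson equation of $\pi$.

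Direct calculation gives $\varphi(x)=\eta_\pi-x$. Hence $\eta_\pi+L=\mu\varphi=0$ and $\sigma\le2\tau$. Always serving minimizes the queue length on every sample path, so every control has average cost at least $\lambda_1\tau\ge\tau/3$.

We have $B_0\asymp\tau^3$ and $B_0\le\Omega(x)=O(\tau^3(1+x/\tau)^4)$, which gives $\mu\Omega\asymp\tau^3$. Finally,

$$D_H\le\big(\sqrt{\mu_1}-\sqrt{1/2}\big)^2\le\frac1{8\tau^2},$$

so $K=O(\tau)$. ∎

*Proof of Proposition 3.* The states are $0$ and $1$. Action *wait* costs $0$ and switches the state with probability $p$. Action *jump* costs $1$ and switches surely. In state $1$, action *earn* costs $-p$ and switches with probability $p(1+\theta)$. In state $0$ it coincides with *wait*.

Let $\pi$ always wait and let $\pi'$ always earn. Then $\mu$ is uniform, $\eta_\pi=0$, $L=-p/2$ and $\sigma=p/2$. The weight is constant with $1\le\Omega\le8$. Also $D_H(0)=0$ and $D_H(1)=p(\sqrt{1+\theta}-1)^2$. Hence $K\asymp p\theta^2$, $K\le p\theta^2$ and $C\le23p\theta$.

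Put $h(0)=1/(2+\theta)$ and $h(1)=0$. Checking each action gives

$$g(x,a)+P_ah(x)-h(x)\ge-\frac p{2+\theta}.$$

Every control therefore has average cost at least

$$-\frac p{2+\theta}\ge L+\frac{p\theta}6\ge L+\frac C{138}.\qquad∎$$
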